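\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\Wb}{\mathbf W}
\newcommand{\eps}{\varepsilon}

\title{Benign Oscillation without Assuming Oscillation:\\ A Sharp Learning Rate Threshold for Weak Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-layer convolutional network trained by multi-pass stochastic gradient descent (SGD) on data containing a strong feature, a weak feature, and noise. Lu, Wu, Yang and Zou showed that \emph{if} the predictions oscillate forever with a fixed amplitude, then the weak feature is learned for one class at one step. We remove this assumption. Let $\gamma$ be the learning rate, normalized by the width and the strength of the strong feature. For $1<\gamma\le4/3$, we prove that SGD oscillates from random initialization, learns the weak feature for both classes to a level of essentially $1-1/\gamma$ or more, and attains vanishing test error. When few examples lack the strong feature, we determine the level throughout $0<\gamma\le4/3$: it is $\max\{0,1-1/\gamma\}$. The training set is then fitted on both sides of $\gamma=1$, but below this threshold at least a third of the test points without the strong feature are misclassified. We also show that the earlier oscillation assumption fails with high probability in the range of learning rates for which it was made.
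\end{abstract}

\section{Introduction}

Neural networks often generalize better when the learning rate is so large that the training loss does not decrease monotonically. A theory of this effect has to control an unstable trajectory, and it has to show that the instability changes which features are learned.

\citet{lu} proposed a model for the second question. Every example carries a weak signal $\vb$, and most examples also carry a strong signal $\ub$. A network that fits the data smoothly relies on $\ub$, whereas oscillating predictions push it towards $\vb$. They named this effect \emph{benign oscillation}. To state their main theorem, write $\gamma=2\eta\|\ub\|_2^2/m$, where $\eta$ is the learning rate and $m$ is the width. The theorem takes $\gamma\in[1/2,4/5]$ and assumes that, for a constant $\delta\in(0.2,0.8)$, the residual has magnitude at least $\delta$ whenever SGD visits an example containing $\ub$. It concludes that the weak signal contributes a margin of $\delta/4$, for one of the two classes and at one step.

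This hypothesis concerns the whole trajectory, and it is not derived from the model. In this paper we analyze the same data, network and algorithm with no hypothesis on the trajectory. We find that
\begin{center}
\emph{oscillation appears once $\gamma$ exceeds $1$, and it lasts until the weak signal\\ carries a fraction $1-1/\gamma$ of the prediction.}
\end{center}

\subsection{Outline of the Paper}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:single} uses a single noiseless example to introduce the three deterministic facts behind the analysis. Section~\ref{sec:main} states the results for the full model. All proofs are in the appendices.

\subsection{Our Contributions}

\paragraph{Weak signal learning with no oscillation assumption.}
Theorem~\ref{thm:main} proves that the oscillation occurs for $1<\gamma\le4/3$. It gives a weak signal margin for both classes over a whole interval of time, together with a test error bound.

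\paragraph{The exact level and a sharp threshold.}
When examples without $\ub$ are rare, Theorem~\ref{thm:sharp} gives a matching upper bound and follows SGD until all training residuals are small. On a single data distribution, learning rates just above $m/(2\|\ub\|_2^2)$ generalize to all data, and learning rates below it do not.

\paragraph{The range of learning rates has to change.}
Proposition~\ref{prop:fail} shows that for $\gamma\in[1/2,4/5]$ the oscillation assumption of \citet{lu} fails with high probability. Their multiple data experiment uses $\gamma=1.2$, which lies in our range. Our results thus confirm the mechanism they proposed, at larger learning rates than their theorem allows.

\subsection{Related Works}

\paragraph{Large learning rate training.}
The edge of stability was documented by \citet{cohen} and explained through self-stabilization by \citet{damian}. \citet{ahn} proved a step size transition for learning threshold neurons in simplified models. The cubic map in Section~\ref{sec:single} was analyzed for a fixed parameter by \citet{chen}, who located its loss of stability at parameter $1$; see also \citet{hofmann}. Here the parameter moves with the weak signal and the map is perturbed by noise, so we need quantitative estimates that tolerate perturbations. One of them compares the map with a fractional linear involution, an idea from population dynamics \citep{cull}. In diagonal linear networks, accumulated squared gradients are known to move the solution away from the dominant coordinates \citep{even,sanyal}. Lemma~\ref{lem:concave} is an inequality of the same kind.

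\paragraph{Feature learning theory.}
Patch models with signal and noise were developed by \citet{allenzhu} and \citet{cao}, among others. \citet{li} separated large and small initial learning rates in a model with injected noise. The closest work is \citet{lu}. From it we take the model, the multiplicative form of the signal updates, and the insight that oscillating residuals accumulate. The recent discussion by \citet{ranade} still describes that result as conditional on the residuals, and we know of no unconditional version.

\section{Problem Setting}\label{sec:setting}

\paragraph{Data generation model.}
Fix orthogonal $\ub,\vb\in\mathbb R^d$, and let $P$ project onto the orthogonal complement of their span. The label $y$ is uniform on $\{\pm1\}$. With probability $1-\rho$ the example is \emph{strong}, $\xb=(y\ub,y\vb,\xi)$. Otherwise it is \emph{weak}, $\xb=(\tilde\xi,y\vb,\xi)$. The noise patches are independent $N(0,\sigma_p^2P)$ vectors. We draw $n$ independent examples $(\xb_i,y_i)$. Let $\mathcal W$ index the weak ones, and let $\Xi_i$ be the set of noise patches of example $i$.

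\paragraph{Two-layer CNN.}
With filters $\wb_{j,r}\in\mathbb R^d$ for $j\in\{\pm1\}$ and $r\in[m]$, the network is
\[
f(\xb;\Wb)=\sum_{p=1}^3\big(A_1(\xb^{(p)})-A_{-1}(\xb^{(p)})\big),\qquad A_j(\mathbf z)=\frac1m\sum_{r=1}^m\langle\wb_{j,r},\mathbf z\rangle_+^2 .
\]

\paragraph{Loss function and SGD.}
The initial weights have independent $N(0,\sigma_0^2)$ entries. Step $t\ge0$ uses the example $i_t=(t\bmod n)+1$ and the loss $(f-y)^2/2$. With the residual $R_t=1-y_{i_t}f(\xb_{i_t};\Wb^{(t)})$, the update is
\begin{equation}\label{eq:sgd}
\wb_{j,r}^{(t+1)}=\wb_{j,r}^{(t)}+\frac{2\eta}{m}\,jy_{i_t}R_t\sum_{p=1}^3\langle\wb_{j,r}^{(t)},\xb_{i_t}^{(p)}\rangle_+\,\xb_{i_t}^{(p)}.
\end{equation}
A step is a \emph{$j$-step} if $y_{i_t}=j$, and it is strong or weak according to its example. The effective learning rates are
\[
\gamma=\frac{2\eta\|\ub\|_2^2}{m},\qquad \beta=\frac{2\eta\|\vb\|_2^2}{m},\qquad \kappa=\frac{2\eta\sigma_p^2d}{m},\qquad\text{and we put }\alpha=\frac\beta\gamma .
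\]

\paragraph{Generalization via signal learning.}
The test error is $\mathbb P(yf(\xb;\Wb)\le0)$ for a fresh example. The signals enter the prediction on class $j$ through
\[
a_j=A_j(j\ub),\qquad \bar a_j=A_{-j}(j\ub),\qquad b_j=A_j(j\vb),\qquad \bar b_j=A_{-j}(j\vb).
\]
The \emph{weak signal margin} is $\Gamma_j=b_j-\bar b_j$. In this notation, Theorem~4.3 of \citet{lu} concludes that $\max_j\Gamma_j^{(t^\star)}\ge\delta/4$ for some polynomially bounded $t^\star$.

\section{Understanding the Threshold: Single Training Data Case}\label{sec:single}

For motivation, consider one noiseless example $(y\ub,y\vb)$ and suppose $\bar a_y=\bar b_y=0$. Dropping the index $y$, the residual is $R=1-a-b$. As long as $1+\gamma R>0$, a step maps
\[
a\mapsto a(1+\gamma R)^2,\qquad b\mapsto b(1+\alpha\gamma R)^2 .
\]
The three lemmas below are statements about real numbers. They are proved in Appendix~\ref{app:single}.

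\paragraph{Residuals of either sign help the weak signal.}
Taking $x=\gamma R$ in the first lemma shows that $\log b-\alpha\log a$ gains a multiple of $R^2$ at each step.

\begin{lemma}[Accumulation]\label{lem:concave}
If $0<\alpha\le0.01$ and $-1<x\le1.4$, then $2\log(1+\alpha x)\ge2\alpha\log(1+x)+\alpha x^2/3$.
\end{lemma}

It remains to decide when the residual stays large. Put $z=\gamma a$, $g=\gamma(1-b)$ and $q=g-z$. The parameter $g$ moves slowly, and $z$ follows the cubic map $H_g(z)=z(1+g-z)^2$. On $[0,1+g]$ this map is unimodal, with maximum $U(g)=4(1+g)^3/27$. For fixed $g$, the next value of $q$ is
\begin{equation}\label{eq:M}
g-H_g(z)=-Mq,\qquad M=z(2+q)-1 .
\end{equation}
At $q=0$ we have $M=2g-1$, so the fitted state is unstable exactly when $g>1$.

\paragraph{Above the threshold the oscillation persists.}
Instability alone is not enough, because an orbit could return very close to $q=0$ and stay there for a long time. For $g\le4/3$ there is an invariant interval on which $M$ is bounded away from zero, and this prevents such returns.

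\begin{lemma}[No return]\label{lem:band}
For $g\in[-1/3,4/3]$ we have $1+g-U(g)\ge0.451$. For $g\in[1,4/3]$:
\begin{enumerate}
\item[(a)] $H_g$ maps $[0.383,U(g)]$ into $[0.3833,U(g)]$;
\item[(b)] if $z\ge0.383$ and $1+q\ge0.45$, then $M\ge0.002$;
\item[(c)] if $\theta>0$, $g\ge1+\theta$ and $|q|\le\theta/2$, then $M\ge1+\theta$.
\end{enumerate}
\end{lemma}

The lemma does not require the orbit to approach a cycle. Its range extends past the end of the period-doubling cascade, numerically at $g\approx1.302$ \citep{hofmann}.

\paragraph{At and below the threshold the oscillation dies out.}
Near $g=1$ the loss is not monotone, but the function $V(q)=|\log(1+q)|$ is.

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Let $z>0$ and $q=g-z>-1$. If $D=q^2+(1-g)(1+q)\ge0$, then
\[
V(-Mq)\le V(q)-|q|\min\{z,D\}.
\]
\end{lemma}

Together the lemmas suggest that $b$ grows while $\gamma(1-b)>1$ and then stops, at
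\[
b_\star=\max\{0,\,1-1/\gamma\}.
\]

\section{Main Theory}\label{sec:main}

We now return to the full model. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive absolute constants that may change between occurrences. The accuracy $\eps$ is any number in $(0,\eps_0]$, where $\eps_0$ is a sufficiently small absolute constant. It may depend on $d$.

\subsection{Key Conditions and Assumptions}

Define
\[
\nu=\eps^8,\qquad s=\sigma_0^2\max\{\|\ub\|_2^2,\sigma_p^2d\},\qquad L=\log\frac{d}{\sigma_0^2\min\{\|\vb\|_2^2,\sigma_p^2d\}} .
\]

\begin{assumption}[Conditions on hyperparameters]\label{ass:main}
(i) $s\le d^{-3/4}$. (ii) $n\ge L/\nu$, $L/\nu\le m\le d$, and $d\ge n^2L/\nu^2$. (iii) $\rho\le1/2$ and $\sigma_p^2d\le\nu n\|\vb\|_2^2/L$. (iv) $\|\vb\|_2^2\le\nu\|\ub\|_2^2/L$.
\end{assumption}

For constant $\eps$, these conditions follow Assumption~4.1 of \citet{lu}, with the logarithmic factors made explicit. They allow more initialization scales than the choice $s=\widetilde\Theta(1/d)$ made there, and they do not need $\rho$ to be small. They are stronger in two respects: we need $m\le d$, and $\|\ub\|_2^2/\|\vb\|_2^2$ must be at least logarithmic instead of at least $10^4$.

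The next assumption is used only in Theorem~\ref{thm:sharp}. It says that the weak examples are too few to teach $\vb$ by themselves, and that the strong patch dominates the noise.

\begin{assumption}[Rare weak data]\label{ass:rare}
$(\rho n+m)\|\vb\|_2^2\le\nu\sigma_p^2d$ and $\sigma_p^2d\le\nu\|\ub\|_2^2$.
\end{assumption}

The relevant times are
\[
T_1=\frac{L}{\eps^7\beta},\qquad T_2=\frac n\kappa,\qquad T_3=\frac{n}{\eps\kappa}.
\]
Condition (iii) gives $T_1\le\eps T_2$.

\subsection{Main Theoretical Results}

\begin{theorem}[Oscillation and weak signal learning]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $1+2\eps\le\gamma\le4/3$. With probability at least $1-Cd^{-1/9}$:
\begin{enumerate}
\item[(i)] For each $j$, from step $200L/\eps^3$ until $b_j$ first reaches $1-(1+\eps^3)/\gamma$, the residuals at successive strong $j$-steps alternate in sign and have magnitude at least $\eps^3/3000$.
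\item[(ii)] For every $t\in[T_1,T_2]$,
\[
\min_{j\in\{\pm1\}}\Gamma_j^{(t)}\ge1-\frac1\gamma-\eps .
\]
\item[(iii)] For every $t\in[T_1,T_2]$, the test error of $\Wb^{(t)}$ is at most $d^{-1/\eps}$. This also holds conditionally on the test point being weak.
\end{enumerate}
\end{theorem}

\begin{remark}[Learning time]
For constant $\eps$, we have $T_1=\widetilde O(m/(\eta\|\vb\|_2^2))$, the same order as in the conditional analysis of \citet{lu}. This is optimal up to the logarithm, since one step multiplies $b_j$ by at most $1+O(\beta)$.
\end{remark}

\begin{theorem}[Exact level and sharp threshold]\label{thm:sharp}
Let Assumptions~\ref{ass:main} and \ref{ass:rare} hold and let $0<\gamma\le4/3$. With probability at least $1-Cd^{-1/9}$, the following hold for every $t\in[T_1,T_3]$.
\begin{enumerate}
\item[(i)] $|\Gamma_j^{(t)}-b_\star|\le\eps$ for both $j$.
\item[(ii)] If $t\ge CnL/\kappa$, then $\max_i|1-y_if(\xb_i;\Wb^{(t)})|\le C\eps$.
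\item[(iii)] If $\gamma\ge1+2\eps$, the test error is at most $d^{-1/\eps}$.
\item[(iv)] If $\gamma\le1-\eps$, then $b_j^{(t)},\bar b_j^{(t)}\le2\sigma_0^2\|\vb\|_2^2$ for both $j$, and a weak test point is misclassified with probability at least $1/3$. In particular, the test error is at least $\rho/3$.
\end{enumerate}
\end{theorem}

The two theorems are proved in Appendices~\ref{app:main} and \ref{app:sharp}.

\paragraph{Division of generalization.}
Once $\eps\le1/(CL)$, part (ii) applies on a nonempty interval. For example, both assumptions hold for large $d$ when
\begin{gather*}
\eps=(\log d)^{-2},\qquad n=\lceil d^{1/3}\rceil,\qquad m=\lceil d^{1/10}\rceil,\qquad \sigma_0=d^{-1/2},\\
\|\ub\|_2=1,\qquad \|\vb\|_2^2=1/n,\qquad \sigma_p^2d=(\log d)^{-20},\qquad \rho=(\log d)^{-40}.
\end{gather*}
On this distribution every $\gamma\in(0,4/3]$ reaches training loss $o(1)$. The error on weak test points falls from at least $1/3$ to $o(1)$ across a window of width $3\eps$ around $\gamma=1$.

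\paragraph{Learning rates below the threshold.}
The next two propositions, proved in Appendix~\ref{app:small}, describe what happens in the range considered by \citet{lu}. The first uses their signal ratio in place of condition (iv).

\begin{proposition}[Failure of the oscillation assumption]\label{prop:fail}
Let Assumption~\ref{ass:main}(i)--(iii) hold, with $\|\vb\|_2\le0.01\|\ub\|_2$ and $\gamma\in[1/2,4/5]$. With probability at least $1-C/d$, some strong step $t\le300\log(1/s)$ has $|R_t|<0.2$.
\end{proposition}

The second shows that the threshold needs weak examples to be rare. If they are plentiful, the conclusion of the earlier theorem holds at all of these learning rates, with or without oscillation.

\begin{proposition}[Abundant weak data]\label{prop:many}
Let Assumption~\ref{ass:main} hold, with $0<\gamma\le4/3$ and $\rho n\ge(L/\nu)\max\{1,\sigma_p^2d/\|\vb\|_2^2\}$. With probability at least $1-C/d$, there is $t\le T_2$ with $\max_j\Gamma_j^{(t)}\ge1/3$.
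\end{proposition}

\section{Conclusions}

In the strong and weak feature model, benign oscillation follows from conditions on the hyperparameters alone. When weak examples are rare, it begins at $\eta=m/(2\|\ub\|_2^2)$ and moves a fraction $1-1/\gamma$ of the prediction onto the weak feature. Our results do not cover $\gamma>4/3$, where orbits soon become able to return arbitrarily close to the fitted state. They also stop at the finite times $T_2$ and $T_3$, and we have not optimized the powers of $\eps$.

\begin{thebibliography}{99}
\bibitem[Ahn et al.(2022)]{ahn} K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez and Y. Zhang. Learning threshold neurons via the ``edge of stability''. arXiv:2212.07469, 2022.
\bibitem[Allen-Zhu and Li(2023)]{allenzhu} Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. \emph{ICLR}, 2023.
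\bibitem[Cao et al.(2022)]{cao} Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2023)]{chen} X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
\bibitem[Cohen et al.(2021)]{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Cull(2007)]{cull} P. Cull. Population models: Stability in one dimension. \emph{Bulletin of Mathematical Biology} 69, 2007.
\bibitem[Damian et al.(2023)]{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem[Even et al.(2023)]{even} M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: Implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
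\bibitem[Hofmann(2026)]{hofmann} T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
\bibitem[Li et al.(2019)]{li} Y. Li, C. Wei and T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. \emph{NeurIPS}, 2019.
\bibitem[Lu et al.(2023)]{lu} M. Lu, B. Wu, X. Yang and D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. arXiv:2310.17074, 2023; \emph{ICLR}, 2024. We refer to the arXiv version.
\bibitem[Ranade and Sahai(2026)]{ranade} G. Ranade and A. Sahai. The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032, 2026.
\bibitem[Sanyal et al.(2026)]{sanyal} A. Sanyal, T. Jacobs and R. Burkholz. Mind the drift: Diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas on Concentration}

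Put $\theta=\eps^3$, $\ell=\lceil100\log d\rceil$ and $\Lambda=\log(1/s)$. Assumption~\ref{ass:main}(i)--(ii) gives
\begin{equation}\label{eq:sizes}
L\ge\max\{\log d,\Lambda\},\qquad d\ge\nu^{-4},\qquad s\le\nu^2/n\le\nu^3/L,\qquad \ell\le n .
\end{equation}

\begin{lemma}\label{lem:good}
Under Assumption~\ref{ass:main}(i)--(iii), the following hold with probability at least $1-C/d$.
\begin{enumerate}
\item[(a)] All training noise patches satisfy $|\langle\xi,\xi'\rangle/(\sigma_p^2d)-\mathbf 1\{\xi=\xi'\}|\le\mu:=C\sqrt{\log d/d}$.
\item[(b)] For $\mathbf z\in\{\pm\ub,\pm\vb\}$ and every training noise patch $\xi$, the ratios $A_j^{(0)}(\mathbf z)/(\sigma_0^2\|\mathbf z\|_2^2)$ and $A_j^{(0)}(\xi)/(\sigma_0^2\sigma_p^2d)$ lie in $[1/4,1]$. Also $\|\wb_{j,r}^{(0)}\|_2^2\le2\sigma_0^2d$ for all $j,r$.
\item[(c)] Any $\ell$ consecutive steps include at least $\ell/8$ strong $j$-steps, for each $j$. Also $|\mathcal W|\le2(\rho n+m)$.
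\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the norm bound follow from Bernstein's inequality and a union bound. Given $\mathbf z$, the ratio $A_j^{(0)}(\mathbf z)/(\sigma_0^2\|\mathbf z\|_2^2)$ averages $m$ independent subexponential variables with mean $1/2$. It lies in $[1/3,2/3]$ except with probability $2e^{-cm}$, which together with (a) gives (b). An example is strong with label $j$ with probability at least $1/4$. By Hoeffding's inequality, each of the $2n$ pairs of a cyclic window and a label fails with probability at most $e^{-\ell/32}\le d^{-3}$. Finally, $\mathbb Ee^{|\mathcal W|}\le e^{2\rho n}$, so the last bound fails with probability at most $e^{-2m}$.
\end{proof}

We work on this event from now on. Note that $n\mu\le C\nu$ and that all activations in (b) lie in $[e^{-L},s]$. Since $\sigma_p^2d\le n\|\ub\|_2^2$, we also have $a_j^{(0)}\ge s/(4n)\ge s^2$.

The next lemma will show that the initial growth of the strong signal does not land on the unstable fitted state. Fix $j$, and let $k^\flat$ be the number of strong $j$-steps before the first strong $(-j)$-step. Define a reference orbit by
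\[
\hat J=\gamma(\gamma-1)^2\bar a_{-j}^{(0)},\qquad \hat z_0=\gamma a_j^{(0)}+\hat J\,\mathbf 1\{k^\flat=0\},\qquad \hat z_k=H_\gamma(\hat z_{k-1})+\hat J\,\mathbf 1\{k^\flat=k\}.
\]

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $\gamma\in[1,4/3]$ and $\zeta=s^{5/6}$. Except with probability $Cd^{-1/9}$, for both $j$ and all $1\le k\le3\Lambda$ such that $\hat z_0,\dots,\hat z_{k-1}\le0.6$, we have $|\hat z_k-\gamma|\ge2\zeta$.
\end{lemma}

\begin{proof}
Condition on the data and on the direction of the Gaussian vector $(\langle\wb_{j,r}^{(0)},\ub\rangle)_{r\le m}$. We may assume $a_j^{(0)}>0$. Let $\vartheta$ be the logarithm of the squared norm of this vector. It is a translate of $\log\chi_m^2$, so its density is at most $C\sqrt m$ by Stirling's formula. Both $a_j^{(0)}$ and $\hat J$ are fixed multiples of $e^\vartheta$.

For $0<z\le0.6$,
\begin{equation}\label{eq:elastic}
H_\gamma(z)\ge1.96z,\qquad \lambda(z):=\frac{zH_\gamma'(z)}{H_\gamma(z)}=1-\frac{2z}{1+\gamma-z}\in\Big[1-\frac{10z}7,\,1\Big].
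\end{equation}
In particular $H_\gamma$ increases there, so the condition $\hat z_0,\dots,\hat z_{k-1}\le0.6$ defines a half-line of values of $\vartheta$. On it, let $\partial_l=\mathrm d\log\hat z_l/\mathrm d\vartheta$. Then $\partial_0=1$, and $\partial_{l+1}$ is a convex combination of $\lambda(\hat z_l)\partial_l$ and $1$. Since $\hat z_{k-1-i}\le0.6\cdot1.96^{-i}$,
\[
\partial_k\ge\prod_{i\ge0}\Big(1-\frac67\,1.96^{-i}\Big)>0 .
\]
Hence $|\hat z_k-\gamma|<2\zeta$ only on a set of $\vartheta$ of length at most $C\zeta$. A union bound gives failure probability $C\Lambda\zeta\sqrt m\le Cd^{-1/8}\log d$.
\end{proof}

In the proofs of the two theorems we also work on this event whenever $\gamma\ge1$.

\section{Proofs for Single Training Data Case (Section~\ref{sec:single})}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
We have
\[
2\log(1+\alpha x)-2\alpha\log(1+x)=\int_0^x\frac{2\alpha(1-\alpha)w}{(1+\alpha w)(1+w)}\,\mathrm dw\ge\frac{0.99\,\alpha x^2}{1.014\cdot2.4}\ge\frac{\alpha x^2}3.\qedhere
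\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Put $x=1+g$. The function $x-4x^3/27$ is concave. It exceeds $0.6$ at $x=2/3$ and equals $329/729>0.451$ at $x=7/3$. This proves the first claim.

For (a), by unimodality it suffices to check the two endpoints. First, $H_g(0.383)\ge0.383\cdot1.617^2>1$. Second, $H_g(U(g))=\frac4{27}x^5(1-4x^2/27)^2$ decreases on $[2,7/3]$, because $x^2>15/4$ there. Its value at $7/3$ is $\frac{1372}{729}(\frac{329}{729})^2>0.3833$.

For (b), if $z\le0.7$ then $M\ge z(3-z)-1\ge0.383\cdot2.617-1>0.002$. If $z>0.7$ then $M\ge0.7\cdot1.45-1>0.002$.

For (c), $M=2g-1-(2-g)q-q^2\ge1+2\theta-|q|-q^2\ge1+\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
For $x>-1$ and $\lambda\in[0,1]$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
V(x)-V((1-\lambda)x)\ge\frac{\lambda|x|}{\max\{1,1+x\}} .
\end{equation}
If $M\le0$, apply this with $x=q$ and $\lambda=z(2+q)$. The decrease is at least $z|q|$.

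If $M>0$, we use the identity $(1+q)M=1-(2+q)D$, which is checked by expansion. It gives $-Mq=(1-\lambda)x$ with $x=-q/(1+q)$ and $\lambda=(2+q)D\in[0,1)$. Since $1+x=1/(1+q)$, we have $V(x)=V(q)$. By \eqref{eq:mvt}, the decrease is at least $(2+q)D|q|/\max\{1,1+q\}\ge D|q|$.
\end{proof}

\section{Proofs for Oscillation and Weak Signal Learning (Theorem~\ref{thm:main})}\label{app:main}

In this appendix Assumption~\ref{ass:main} holds and $0<\gamma\le4/3$.

\subsection{Preliminary Analysis}

Consider a $j$-step with residual $R$ such that $|\beta R|<1$. By \eqref{eq:sgd} and orthogonality,
\begin{equation}\label{eq:b}
b_j\mapsto b_j(1+\beta R)^2,\qquad \bar b_j\mapsto\bar b_j(1-\beta R)^2 .
\end{equation}
In particular, $b_j\bar b_j$ does not increase. If the step is strong and $1+\gamma R>0$, then also
\begin{equation}\label{eq:a}
a_j\mapsto a_j(1+\gamma R)^2,\qquad \bar a_j\mapsto\bar a_j(1-\gamma R)_+^2,\qquad a_{-j}\mapsto a_{-j}+\bar a_j(\gamma R-1)_+^2 .
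\end{equation}
The other signal activations do not change. The last increment in \eqref{eq:a} comes from filters whose inner product with $\ub$ changes sign. We call it a \emph{transfer}. It leaves $\bar a_j=0$, so while \eqref{eq:a} applies, each class receives at most one transfer.

For a noise patch $\xi$, let $Z_{j,\xi}=A_j(\xi)^{1/2}$. The positive part is $1$-Lipschitz, so \eqref{eq:sgd} and Lemma~\ref{lem:good}(a) give
\begin{equation}\label{eq:noise}
\Big|Z_{j,\xi}^{(t+1)}-\big(1+jy_{i_t}\kappa R_t\mathbf 1\{\xi\in\Xi_{i_t}\}\big)_+Z_{j,\xi}^{(t)}\Big|\le\kappa\mu|R_t|\sum_{\xi'\in\Xi_{i_t}}Z_{j,\xi'}^{(t)} .
\end{equation}
We call the right side the \emph{interference}. To unroll \eqref{eq:noise}, we use that $Z_{t+1}\le\lambda_tZ_t+\iota_t$, with all terms nonnegative, implies $Z_t\le(Z_0+\sum_{\tau<t}\iota_\tau)\prod_{\tau<t}\max\{1,\lambda_\tau\}$.

\begin{lemma}[Early noise]\label{lem:early}
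If $t\le T_2$ and $|R_\tau|\le6$ for all $\tau<t$, then $A_j^{(t)}(\xi)\le Cs$ for both $j$ and all $\xi\in\Xi_{i_t}$. This does not require Assumption~\ref{ass:main}(iv).
\end{lemma}

\begin{proof}
Let $Y_t$ be the maximum of $Z_{j,\xi}^{(\tau)}$ over $j$, $\tau\le t$ and $\xi\in\Xi_{i_\tau}$. Example $i_\tau$ has been visited at most $\tau/n\le1/\kappa$ times before step $\tau$. Unrolling gives $Y_t\le e^6(\sqrt s+12\kappa\mu tY_t)\le e^6(\sqrt s+C\nu Y_t)$, and hence $Y_t\le C\sqrt s$.
\end{proof}

\subsection{Boundedness and Accumulation}

Call a time $t$ \emph{regular} if, for both $j$:
\begin{itemize}
\item $\bar a_j,\bar b_j\le\nu$ and $b_j\le5/4$;
\item every $\xi\in\Xi_{i_t}$ has $A_j(\xi)\le\nu$ if step $t$ is strong, and $A_j(\xi)\le2$ if it is weak.
\end{itemize}
Let $T_*$ be the first time that is not regular. For a fixed $j$, let $t_0<t_1<\cdots$ be the strong $j$-steps, and define
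\[
z_k=\gamma a_j^{(t_k)},\qquad g_k=\gamma(1-b_j^{(t_k)}),\qquad q_k=g_k-z_k,\qquad e_k=R_{t_k}-q_k/\gamma .
\]
If $t_k<T_*$, then $|e_k|\le3\nu$. Let $M_k=z_k(2+q_k)-1$, and let $J_k$ be $\gamma$ times the transfer to $a_j$ between $t_k$ and $t_{k+1}$.

\begin{lemma}[Boundedness]\label{lem:bound}
For $t\le T_*$, we have $a_j^{(t)}\le3/2$. For $t<T_*$, we have $|R_t|\le6$. If $t_k<T_*$, then $z_k\le U(g_k)+C\nu$, and both $q_k$ and $\gamma R_{t_k}$ lie in $[-0.55,1.4]$. If $t_{k+1}<T_*$, then $z_{k+1}=H_{g_k}(z_k)+O(\gamma^2\nu)$ and
\begin{equation}\label{eq:rec}
q_{k+1}=-M_kq_k+E_k,\qquad |E_k|\le C\gamma^2|e_k|+J_k+|g_{k+1}-g_k|\le C\gamma^2\nu .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on time, so \eqref{eq:b} and \eqref{eq:a} hold at all earlier steps. A transfer is at most $\nu$, and it can occur only if $\gamma>0.9$. Apart from the one transfer, $a_j$ increases only at strong $j$-steps with $0<R\le1-a_j+3\nu$. Its new value is then at most
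\[
a_j\big(1+\tfrac43(1-a_j+3\nu)\big)^2\le\tfrac34U(\tfrac43)+C\nu<1.42 .
\]
Thus $a_j\le3/2$, and regularity gives $|R_t|\le6$.

By \eqref{eq:a}, $z_{k+1}=z_k(1+q_k+\gamma e_k)^2+J_k=H_{g_k}(z_k)+O(\gamma^2|e_k|)+J_k$. Since $t_{k+1}-t_k\le\ell$, we have $|g_{k+1}-g_k|\le C\gamma\beta\ell\le C\gamma^2\nu$. With \eqref{eq:M}, this proves \eqref{eq:rec} and $z_{k+1}\le U(g_{k+1})+C\nu$. The same upper bound holds for $z_0=O(\nu)$. Lemma~\ref{lem:band} now gives $1+q_k\ge0.451-C\nu$ at the current index, and $q_k\le4/3$ always holds. The stated ranges follow.
\end{proof}

\begin{lemma}[Accumulation along SGD]\label{lem:acc}
Let $t'\le t''\le T_*$, and suppose $b_j\le1/2$ on $[t',t'')$. Then $a_j^{(t'')}\ge a_j^{(t')}/300$, $\bar a_j^{(t'')}\le300\,\bar a_j^{(t')}$, and
\begin{equation}\label{eq:acc}
\log\frac{b_j^{(t'')}}{b_j^{(t')}}\ge-6\alpha+\frac\alpha3\sum_{\rm strong}(\gamma R_t)^2+2\sum_{\rm weak}\log(1+\beta R_t),
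\end{equation}
where the sums run over the $j$-steps in $[t',t'')$.
\end{lemma}

\begin{proof}
Let $\Pi=\prod_{\rm strong}(1+\gamma R_t)^2$. Split the interval at the transfer to $a_j$, if there is one. In each piece, consider the last strong $j$-step with a negative residual. At that step $a_j\ge1/2-3\nu$, so just after it $a_j\ge0.45^2\cdot0.49>0.09$. The piece began with $a_j\le3/2$, and all later factors are at least $1$. So the piece contributes at least $0.06$ to $\Pi$, which is also true if it has no such step. Hence $\Pi\ge1/300$.

The first two claims follow from \eqref{eq:a} and $(1-x)_+\le1/(1+x)$. For the third, sum Lemma~\ref{lem:concave} over the strong steps and use $\log\Pi\ge-6$.
\end{proof}

\begin{lemma}[Regularity up to $T_2$]\label{lem:reg}
Let $t\le T_2$. Suppose that $\gamma\ge1+\theta$, or that $b_1,b_{-1}\le1/2$ before time $t$. Then $T_*>t$, and $\bar a_j,\bar b_j\le300s$ on $[0,t]$. Moreover,
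\begin{equation}\label{eq:mono}
b_j^{(t'')}\ge e^{-C\alpha}\min\{b_j^{(t')},1/2\}\qquad\text{for }t'\le t''\le t .
\end{equation}
\end{lemma}

\begin{proof}
We argue up to time $\tau=\min\{t,T_*\}$. By Lemma~\ref{lem:early}, the noise activations of the current example are $O(s)$. So a weak $j$-step with $b_j\le1/2$ has residual at least $1/3$.

To prove \eqref{eq:mono}, assume $b_j^{(t'')}\le1/2$. Apply \eqref{eq:acc} on the longest subinterval of $[t',t'']$ that ends at $t''$ and on which $b_j\le1/2$. At its start, $b_j\ge\min\{b_j^{(t')},(1-6\beta)^2/2\}$, and \eqref{eq:mono} follows. In particular $b_j\ge b_j^{(0)}/2$, so $\bar b_j\le2\bar b_j^{(0)}\le2s$. Also, $b_j$ increases only if $R>0$, which forces $b_j\le1+C\nu$. Thus $b_j\le5/4$.

Under the second hypothesis, Lemma~\ref{lem:acc} gives $\bar a_j\le300s$. Under the first, $\bar a_j$ is constant until the first strong $j$-step, which occurs before time $\ell$. Treat the two labels in their order of appearance. At the first strong $j$-step we have $a_j,b_j=O(s)$, so $R=1+O(s)$ and $\gamma R>1$. Hence $\bar a_j=0$ afterwards. In both cases $\tau$ is regular, so $\tau=t<T_*$.
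\end{proof}

\subsection{Emergence and Persistence of the Oscillation}

\begin{lemma}\label{lem:osc}
Let $\gamma\ge1+\theta$, and let $\tau_j$ be the first time with $\gamma(1-b_j)\le1+\theta$. Then $\tau_j\le T_1/2$. At the strong $j$-steps in $[200L/\theta,\tau_j)$, the residuals alternate in sign and have magnitude at least $\theta/3000$.
\end{lemma}

\begin{proof}
We consider only times before $\min\{\tau_j,T_2\}$. They are regular by Lemma~\ref{lem:reg}, and they satisfy $b_j<1/4$ and $g_k\in[1+\theta,4/3]$. Up to time $200L/\theta$, we have $b_j\le se^{12\beta t}\le2s$. Therefore
\begin{equation}\label{eq:tiny}
|e_k|,\ J_k,\ |g_k-\gamma|,\ |E_k|=O(s)\qquad\text{up to time }200L/\theta .
\end{equation}

\paragraph{Step 1: The first landing.}
Let $k_0$ be the first index with $z_{k_0}\ge1/2$. Before it, $z_k$ at least doubles at each index. Since $z_0\ge s^2$, we get $1\le k_0\le3\Lambda$.

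The transfer to $a_j$ occurs at the first strong $(-j)$-step, whose residual is $1+O(s)$. So it adds $\hat J+O(s\,\bar a_{-j}^{(0)})$ to $z_{k^\flat}$, and $\bar a_{-j}^{(0)}\le4a_j^{(0)}$. With \eqref{eq:tiny}, this gives $z_0=(1+O(s))\hat z_0$ and
\[
z_k=(1+O(s))\big(H_\gamma(z_{k-1})+\hat J\,\mathbf 1\{k^\flat=k\}\big),\qquad1\le k\le k_0 .
\]
By \eqref{eq:elastic}, for any $J\ge0$ the map $\log z\mapsto\log(H_\gamma(z)+J)$ is $1$-Lipschitz on $z\le0.6$. Induction gives $|\log(z_k/\hat z_k)|\le C(k+1)s$ for $k\le k_0$, and $\hat z_k\le0.6$ for $k<k_0$. Lemma~\ref{lem:anti} then yields $|q_{k_0}|\ge2\zeta-Cs\Lambda\ge\zeta$.

\paragraph{Step 2: The invariant interval.}
Suppose $z_k\ge0.383$. By Lemmas~\ref{lem:band}(a) and \ref{lem:bound} and the Lipschitz continuity of $H_g$, we have $z_{k+1}\ge0.3833-C\nu\ge0.383$. So $z_k\ge0.383$ for all $k\ge k_0$, and Lemma~\ref{lem:band}(b) gives $M_k\ge0.002$.

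\paragraph{Step 3: Escape and no return.}
By \eqref{eq:sizes}, $s/\zeta\le\eps^4=\eps\theta$. Hence, while $\zeta\le|q_k|\le\theta/2$ and \eqref{eq:tiny} applies, Lemma~\ref{lem:band}(c) gives
\[
|q_{k+1}|\ge(1+\theta)|q_k|-Cs\ge(1+\theta/2)|q_k| .
\]
So $|q_{k_1}|\ge\theta/2$ for some $k_0\le k_1\le6L/\theta$. Lemma~\ref{lem:good}(c) shows that $t_{k_1}\le200L/\theta$, so the use of \eqref{eq:tiny} is justified.

From then on $|q_k|\ge\theta/2000$, by induction. Indeed, if $|q_k|\ge\theta/2$, then $|q_{k+1}|\ge\theta/1000-C\nu$. Otherwise $|q_{k+1}|\ge(1+\theta)\theta/2000-C\nu$. Both bounds suffice, since $\nu=\eps^2\theta^2$. Also $M_k|q_k|>|E_k|$, so the signs alternate. The claims about the residuals follow from $|e_k|\le3\nu$.

\paragraph{Step 4: The learning time.}
Suppose $\tau_j>T_1/2$, and apply \eqref{eq:acc} on $[0,\lfloor T_1/2\rfloor]$. Its left side is at most $L$. The weak steps contribute nonnegatively. By Step 3, the right side is at least $c\alpha\theta^2T_1-6\alpha\ge cL/\eps-1$. This is a contradiction.
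\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[From margin to test error]\label{lem:test}
Let $t\le\min\{T_*,T_3\}$, and suppose $\Gamma_j^{(t)}-\bar a_j^{(t)}\ge\eps/2$ for both $j$. Then, conditionally on the label and type of the test point, the test error is at most $d^{-1/\eps}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sgd}, a regular step changes $\sigma_p\|P\Wb\|_F/\sqrt m$ by at most $C\kappa/\sqrt d$. At time $t$ this quantity is therefore at most $2\sqrt s+Cn/(\eps\sqrt d)$. Let $Q=\frac1m\sum_{j,r,\xi}\langle\wb_{j,r}^{(t)},\xi\rangle^2$, where $\xi$ runs over the noise patches of the test point. Then $\mathbb EQ\le Cs+C\nu^2/(\eps^2L)\le\nu/L$, and an error requires $Q\ge\eps/2$.

Write $Q=\sum_i\lambda_iG_i^2$ with independent standard normal $G_i$ and $\lambda_i\ge0$. Then
\[
\mathbb E\exp\Big(\frac{Q}{4\mathbb EQ}\Big)=\prod_i\Big(1-\frac{\lambda_i}{2\mathbb EQ}\Big)^{-1/2}\le\sqrt2 .
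\]
By Markov's inequality, the error is at most $\sqrt2\exp(-\eps L/(8\nu))\le d^{-1/\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is contained in Lemma~\ref{lem:osc}. For $t\in[T_1,T_2]$, apply \eqref{eq:mono} with $t'=\tau_j$ to get $b_j^{(t)}\ge1-1/\gamma-2\theta$. Since $\bar a_j,\bar b_j\le300s$,
\[
\Gamma_j^{(t)}-\bar a_j^{(t)}\ge1-1/\gamma-\eps\ge\eps/2 .
\]
This proves (ii), and Lemma~\ref{lem:test} gives (iii).
\end{proof}

\section{Proofs for the Sharp Threshold (Theorem~\ref{thm:sharp})}\label{app:sharp}

Put $N=\rho n+m$ and $\omega=\nu N/n$. The two assumptions and \eqref{eq:sizes} imply
\begin{equation}\label{eq:rare}
\kappa\le2\nu,\qquad \beta N\le\nu\kappa,\qquad N\le n,\qquad s\le\nu\omega,\qquad \beta\omega T_3\le\nu .
\end{equation}
For $i\in\mathcal W$, define $X_i,\bar X_i\ge0$ by $X_i^2=\sum_{\xi\in\Xi_i}A_{y_i}(\xi)$ and $\bar X_i^2=\sum_{\xi\in\Xi_i}A_{-y_i}(\xi)$. Let $T_\dagger$ be the first time at which one of the following fails:
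\begin{equation}\label{eq:boot}
\begin{gathered}
b_j\le1/2\quad\text{and}\quad\bar a_j,\bar b_j\le\omega\quad\text{for both }j;\\
A_{\pm1}(\xi)\le\omega\quad\text{for }\xi\in\Xi_i,\ i\notin\mathcal W;\qquad X_i^2\le2\quad\text{and}\quad\bar X_i^2\le\nu\quad\text{for }i\in\mathcal W .
\end{gathered}
\end{equation}
Then $T_\dagger\le T_*$. Let $\bar T=\min\{T_\dagger,\lfloor T_3\rfloor\}$. In Stages 1--3 we consider only steps before $\bar T$ and the states they produce. We show that \eqref{eq:boot} still holds at $\bar T$, so that $T_\dagger>T_3$.

Before $\bar T$ we have $|e_k|\le3\omega$. There are at most $4N/(\eps\kappa)$ weak steps, so
\begin{equation}\label{eq:weaksum}
\beta\sum_{\text{weak }t<\bar T}|R_t|\le24\nu/\eps .
\end{equation}

\subsection{Stage 1. The Level of the Weak Signal}

\paragraph{Lower bound.}
Lemma~\ref{lem:acc} and \eqref{eq:weaksum} give $b_j^{(t'')}\ge e^{-C\nu/\eps}b_j^{(t')}$ for $t'\le t''$. Hence $\bar b_j\le2\bar b_j^{(0)}\le\omega$. The same lemma gives $\bar a_j\le300s\le\omega$. Furthermore,
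\begin{equation}\label{eq:low}
\gamma(1-b_j^{(t)})\le1+2\theta,\quad\text{and so}\quad b_j^{(t)}\ge b_\star-2\theta,\qquad\text{for }t\ge T_1/2 .
\end{equation}
This is trivial if $\gamma<1+\theta$, and otherwise it follows from Lemma~\ref{lem:osc}.

While $a_j<1/4$, strong $j$-steps have residual at least $1/5$. So $a_j$ reaches $1/4$ by time $t_{\rm in}=\lceil CL/\gamma\rceil\le T_1/2$. By Lemma~\ref{lem:acc},
\begin{equation}\label{eq:zlow}
z_k\ge\gamma/1200\qquad\text{for }t_k\ge t_{\rm in} .
\end{equation}
Since $\beta t_{\rm in}\le C\nu$, we have $b_j\le(1+C\nu)b_j^{(0)}$ up to time $t_{\rm in}$.

\paragraph{Upper bound.}
Let $I\subset[t_{\rm in},\bar T)$ be an interval on which $\gamma(1-b_j)\le1-\eps/2$. Put $S=\beta\sum|R_t|$, summing over the $j$-steps in $I$. For $t_k\in I$, the quantity $D$ of Lemma~\ref{lem:lyap} is at least $\eps/5$. The function $V$ is Lipschitz and comparable to $|q|$ on $[-0.6,2]$. By Lemma~\ref{lem:lyap}, \eqref{eq:rec} and \eqref{eq:zlow},
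\[
V(q_{k+1})\le V(q_k)-c\gamma\eps|q_k|+C|E_k|\qquad\text{if }t_k,t_{k+1}\in I .
\]
Here $|q_k|\le C\gamma$. Summing the three terms in \eqref{eq:rec} separately gives $\sum|E_k|\le C\gamma(\gamma\omega T_3+1+S)$. Telescoping, we obtain
\[
\sum_{t_k\in I}|q_k|\le\frac C\eps(1+\gamma\omega T_3+S).
\]
By \eqref{eq:rare} and \eqref{eq:weaksum},
\[
S\le\alpha\sum_{t_k\in I}|q_k|+3\beta\omega T_3+\frac{24\nu}\eps\le\frac{C\nu}{\eps}(1+S).
\]
Thus $S\le C\nu/\eps$, and $b_j$ grows by a factor of at most $e^{2S}\le1+C\nu/\eps$ over $I$.

The condition on $I$ holds whenever $b_j\ge b_\star+\eps/2$. An excursion above this level starts after $t_{\rm in}$, with an overshoot of $O(\beta)$. Hence at all times
\begin{equation}\label{eq:up}
b_j\le b_\star+\eps<1/2 .
\end{equation}
If $\gamma\le1-\eps$, the condition always holds, and so $b_j\le2b_j^{(0)}$.

\subsection{Stage 2. Fitting the Strong Data}

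Let $t_k\ge T_1/2$, and suppose $|q_k|\ge\gamma\eps$. If $\gamma\le1/2$, then $D\ge1/5$. Otherwise \eqref{eq:low} gives $D\ge\eps^2/4-5\theta\ge\eps^2/5$. In both cases, Lemma~\ref{lem:lyap}, \eqref{eq:rec} and \eqref{eq:zlow} give
\[
V(q_k)-V(q_{k+1})\ge c\gamma^2\eps^3-C\gamma^2\nu\ge\tfrac c2\gamma^2\eps^3 .
\]
If instead $|q_k|<\gamma\eps$, then \eqref{eq:rec} gives $V(q_{k+1})\le C\gamma\eps$. Since $V(q_k)\le C\gamma$, the second case occurs within $C/(\gamma\eps^3)$ indices, and $V(q_k)\le C\gamma\eps$ from then on. By Lemma~\ref{lem:good}(c), this takes fewer than $T_1/4$ steps.

So all strong steps after $3T_1/4$ have $|R_t|\le C\eps$. Between consecutive strong $j$-steps, $a_j$ and $b_j$ then change by $O(\eps)$. Therefore
\begin{equation}\label{eq:fit}
|1-a_j^{(t)}-b_j^{(t)}|\le C\eps\qquad\text{for }t\ge T_1 .
\end{equation}

\subsection{Stage 3. Controlling the Noise}

Let $\xi$ belong to a strong example. When we unroll \eqref{eq:noise}, the product of the multipliers is at most
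\[
\exp\big(6\kappa(T_1/n+1)+C\eps\kappa(T_3/n+1)\big)\le C .
\]
Counting strong and weak steps separately, the total interference is at most
\[
C\kappa\mu\Big(T_3\sqrt\omega+\frac N{\eps\kappa}\Big)\le\frac{C\nu}\eps\Big(\sqrt\omega+\frac Nn\Big)\le C\eps^3\sqrt\omega .
\]
Here we used $N/n\le\sqrt{N/n}=\sqrt{\omega/\nu}$. Since $\sqrt s\le\eps^4\sqrt\omega$, we get $A_j(\xi)\le C\eps^6\omega<\omega$.

Now let $i\in\mathcal W$. By \eqref{eq:noise}, a visit to $i$ multiplies $X_i$ by $1+\kappa R_t$ and $\bar X_i$ by $1-\kappa R_t$. The total interference is at most $C\kappa\mu T_3\le C\nu/\eps$. Up to time $T_1$, it follows that $X_i,\bar X_i\le C\nu/\eps$. Put $c_\star=1-b_\star\in[3/4,1]$. After $T_1$, \eqref{eq:low} and \eqref{eq:up} give
\begin{equation}\label{eq:weakres}
1-y_if(\xb_i;\Wb^{(t)})=c_\star-(X_i^{(t)})^2+O(\eps).
\end{equation}
The multiplier of $X_i$ thus exceeds $1$ only when $X_i^2\le c_\star+C\eps$. Consider the last such visit before a given time. Since $\kappa\le2\nu$, we get $X_i^2\le c_\star+C\eps<2$ at all times, with a larger $C$.

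Consequently the residual in \eqref{eq:weakres} is at least $-C\eps$. Unrolling now gives $\bar X_i\le C\nu/\eps$, so $\bar X_i^2<\nu$. All of \eqref{eq:boot} therefore holds at $\bar T$, and $T_\dagger>T_3$.

Part (i) of the theorem follows from \eqref{eq:low} and \eqref{eq:up}. Part (iii) follows from \eqref{eq:low} and Lemma~\ref{lem:test}. Part (ii) for strong examples follows from \eqref{eq:fit}. The bounds on $b_j$ and $\bar b_j$ in part (iv) were proved in Stage 1.

\subsection{Stage 4. Fitting the Weak Data}

Fix $i\in\mathcal W$ with label $j$. At the start of epoch $p$, let $x_p=X_i^{(pn)}$ and $G_p=\max_\xi Z_{j,\xi}^{(pn)}$, where the maximum is over all training noise patches. Then $G_0\le2x_0$ and $x_0\ge e^{-L/2}$.

Each patch is visited once per epoch. By \eqref{eq:noise}, the largest value $G$ of any $Z_{j,\xi}$ during epoch $p$ satisfies $G\le(1+6\kappa)(G_p+C\kappa\nu G)$. So $G\le2G_p$, and the interference in that epoch is $O(\kappa\nu G_p)$. For the at most $2/\kappa$ epochs that start before $T_1$, this gives
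\[
G_{p+1}\le(1+7\kappa)G_p,\qquad x_{p+1}\ge(1-6\kappa)x_p-C\kappa\nu G_p .
\]
In later epochs, all residuals lie in $[-C\eps,c_\star+C\eps]$. Using \eqref{eq:weakres}, we get
\[
G_{p+1}\le\big(1+\kappa(c_\star+C\eps)\big)G_p,\qquad x_{p+1}\ge\big(1+\kappa(c_\star-x_p^2-C\eps)\big)x_p-C\kappa\nu G_p .
\]

We claim that $G_p\le x_p/\eps$ throughout. While this holds, the terms $C\kappa\nu G_p$ are at most $\kappa\eps x_p$. In the later epochs we then have
\[
x_{p+1}\ge\psi(x_p),\qquad \psi(x)=\big(1+\kappa(c_\star-C\eps-x^2)\big)x .
\]
Until $x_p^2$ first reaches $\eps$, which happens after $T_1$, the ratio $G_p/x_p$ grows by a factor of at most $1+C\kappa$ per early epoch and $1+C\kappa\eps$ per later epoch. There are at most $1/(\eps\kappa)$ epochs, so the ratio stays below an absolute constant. Afterwards $x_p\ge\sqrt\eps$ persists, because $\psi$ increases on $[0,2]$ and $\psi(\sqrt\eps)\ge\sqrt\eps$. As $G_p\le\sqrt2$, the claim follows by induction.

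Thus $x_p$ dominates an orbit of $\psi$ that starts at $ce^{-L/2}$. This orbit grows by a factor of at least $1+c\kappa$ per epoch while $x^2\le1/2$. After that, its distance to $(c_\star-C\eps)^{1/2}$ is multiplied by at most $1-c\kappa$ per epoch. Since $\log(1/\eps)\le L$, we obtain $x_p^2\ge c_\star-O(\eps)$ for $p\ge CL/\kappa$. Within an epoch, $X_i$ changes by $O(\kappa)$. Together with Stage 3 and \eqref{eq:weakres}, this proves part (ii).

\subsection{Test Error below the Threshold}

Let $\gamma\le1-\eps$ and $B=2\sigma_0^2\|\vb\|_2^2$, so that $|\Gamma_{\pm1}|\le B$. On a weak test point, $yf=\Gamma_y+y\Delta$, where
\[
\Delta=A_1(\xi)-A_{-1}(\xi)+A_1(\tilde\xi)-A_{-1}(\tilde\xi)
\]
is independent of $y$. The conditional error is therefore at least $\frac12\mathbb P(|\Delta|>B)$.

Consider the span of $\ub$, $\vb$, the training noise, and all initial filters other than $\wb_{1,1}^{(0)}$. It is independent of $\wb_{1,1}^{(0)}$, and its dimension is at most $d/2$ because $m\le n$. Let $\mathbf h$ be the unit vector along the component of $\wb_{1,1}^{(0)}$ orthogonal to this span. With probability $1-e^{-cd}$, we have $\langle\wb_{1,1}^{(0)},\mathbf h\rangle\ge\sigma_0\sqrt d/2$. SGD never changes an inner product with $\mathbf h$. So the coordinate $\langle\xi,\mathbf h\rangle$ of the test noise affects only the filter $(1,1)$.

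Condition on all the other coordinates of the test noise. Then $x=\langle\wb_{1,1}^{(t)},\xi\rangle$ is Gaussian with standard deviation at least $\sigma_0\sigma_p\sqrt d/2$, and $\Delta$ equals $x_+^2/m$ plus a constant. The set of $x>0$ with $|\Delta|\le B$ is an interval of length at most $\sqrt{2mB}$. Its probability is at most $C(m\|\vb\|_2^2/(\sigma_p^2d))^{1/2}\le C\sqrt\nu$.

The same holds for $\tilde\xi$. The filter is inactive on both patches with probability $1/4$. Hence $\mathbb P(|\Delta|\le B)\le1/4+C\sqrt\nu$, and the conditional error is at least $3/8-C\sqrt\nu\ge1/3$. This proves part (iv) and completes the proof of Theorem~\ref{thm:sharp}.\qed

\section{Proofs for Learning Rates below the Threshold}\label{app:small}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Here $\beta\le0.8\cdot10^{-4}$ and $300\Lambda\le T_2$. Suppose that every strong step $t\le300\Lambda$ has $|R_t|\ge0.2$. We show by induction that, over this period, $|R_t|\le6$, $a_j\le1.1$, $\bar a_j\le s$, and every strong step has $R_t\ge0.2$.

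By Lemma~\ref{lem:early}, the noise activations of the current example are $O(s)$. By \eqref{eq:b}, $b_j,\bar b_j\le se^{12\beta t}\le\sqrt s$. A weak step thus has $R_t=1+O(\sqrt s)$. A strong $j$-step has $R_t=1-a_j+O(\sqrt s)>-0.2$, which forces $R_t\ge0.2$. Since $0<\gamma R_t<1$, there is no transfer and $\bar a_j$ decreases. The new value of $a_j$ is at most
\[
\max_{0\le a\le1}a\big(1+0.8(1-a)\big)^2+O(\sqrt s)=1.08+O(\sqrt s)\le1.1 .
\]
This completes the induction.

Each strong $j$-step therefore multiplies $a_j$ by at least $1.21$. Since $\ell\le134\Lambda$, Lemma~\ref{lem:good}(c) provides at least $20\Lambda$ such steps. Then $a_j\ge s^2\cdot1.21^{20\Lambda}\ge1/s>1.1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
The hypothesis gives $\rho n\ge L/\nu$ and $\beta\rho T_2\ge L/\nu$. Apply a Chernoff bound to the first $\min\{n,\lfloor T_2\rfloor\}$ examples. With probability at least $1-1/d$, at least $\rho T_2/5$ of the steps before $\lfloor T_2\rfloor$ are weak. Some label $j$ accounts for at least half of them.

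Suppose $b_1,b_{-1}\le1/2$ on $[0,T_2]$. By Lemmas~\ref{lem:early} and \ref{lem:reg}, all these times are regular and the weak residuals are at least $1/3$. Then \eqref{eq:acc} gives $L\ge c\beta\rho T_2-6\alpha\ge cL/\nu-1$, which is impossible. So there is a first time $t\le T_2$ at which some $b_j$ exceeds $1/2$. Lemma~\ref{lem:reg} applies at that time and gives $\Gamma_j^{(t)}\ge1/2-300s\ge1/3$.
\end{proof}

\end{document}
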